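# A COMPUTATIONAL THRESHOLD FOR THE CURSE OF DIMENSIONALITY IN LIGHT-TAILED CONVEX RARE-EVENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exponential tilting can require on the order of $\gamma^{d/2}$ replications, where $\gamma$ is the rarity parameter and $d$ is the dimension. We ask when a curse of dimensionality is unavoidable for every estimator. We consider convex events with a known dominating point, under two dimension-free conditions on the tilted law: its scaled cumulant generating function is analytic and bounded near the origin, and its characteristic function decays. If $\gamma\ge C(d+\log(1/\delta))$, we estimate the probability to relative error $\delta$ from values of the cumulant generating function. The cost is polynomial in $d$, $1/\delta$ and the logarithms of $\gamma$ and of the geometric parameters. Neither independence nor log-concavity is assumed. If $\gamma\le cd$, approximation within a factor $e^{\sqrt d}$ is NP-hard, even for an i.i.d. sum and an orthant. Up to constant factors, the worst-case threshold for this class is therefore $d=\gamma$.

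## 1 INTRODUCTION

A basic task in rare-event simulation is to estimate the probability that a light-tailed random vector, scaled by a rarity parameter $\gamma$, falls in a set far from its mean. The standard method is importance sampling (IS) by exponential tilting to the dominating point. For convex sets this method is asymptotically optimal (Sadowsky and Bucklew 1990), so the convex case is usually regarded as settled.

Bai, Dieker, and Lam (2023) showed that this view is misleading in high dimensions. For a Gaussian vector and an orthant with $d$ active constraints, the squared relative error of tilting has order $\gamma^{d/2}$. They asked how general the phenomenon is, and whether some estimator can handle dimension and rarity together. Behind both questions lies a third: for which pairs $(d,\gamma)$ can any estimator succeed?

Existing results cover special regimes. In fixed dimension, much better estimators than tilting are known (Agarwal et al. 2013; Botev 2017; Li et al. 2026). The first of these works, like ours, starts from the Fourier inversion integral. Wang et al. (2026) obtain dimension-explicit bounds for Gaussian inputs and smooth boundaries. If the density is log-concave and can be evaluated, as in the Gaussian case, volume algorithms run in polynomial time (Dyer et al. 1991; Lovász and Vempala 2006). In a general large deviations model, however, one knows only a transform, and the density is an oscillatory integral in $d$ dimensions. The general error bounds for its saddlepoint approximation require $d^2\ll\gamma$ or more (Tang and Reid 2021; Katsevich 2025). Katsevich and Katsevich (2026) come arbitrarily close to $d=o(\gamma)$ for real Laplace integrals by using expansions of increasing order. On the negative side, box probabilities are known to be hard in the absence of a large deviations scaling (Louth et al. 1994).

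We answer the question up to constant factors, for models that satisfy dimension-free versions of the analyticity and Fourier decay conditions used in local limit theory. Theorem 1 gives a polynomial-cost estimator for convex events with a known dominating point once $\gamma$ is a large multiple of $d+\log(1/\delta)$, where $\delta$ is the relative error. It also covers integer-valued models when the event is a box. Theorem 2 shows that the continuous problem is NP-hard when $\gamma$ is at most a small multiple of $d$. The hard instances use an orthant with a known dominating point, an explicit moment generating function, and tilts that are easy to sample.

The main step in Theorem 1 is to show that the inversion integral has no zeros on a complex domain, even when $d$ is proportional to $\gamma$. This makes the tilted density nearly log-concave where it matters. It also allows the oscillatory integral to be extrapolated from logarithmically many positive integrals.

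Several ideas in the proof come from elsewhere. Computing through zero-free regions is the method of Barvinok (2016), and Barvinok (2026) applies it to Gaussian integrals of sparsely interacting terms. Adding noise and extrapolating its variance to $-1$ is the simulation-extrapolation device of Cook and Stefanski (1994). A similar continuation is used against sign problems in physics (de Forcrand and Philipsen 2002). Solving an integration-by-parts equation in a norm on power series is in the spirit of Guionnet and Shlyakhtenko (2014).

Section 2 gives the setting and the results we quote. Section 3 proves the two sides of the threshold. Section 4 discusses limitations and open questions.

## 2 BACKGROUND

### 2.1 Exponential Tilting

Let $X_\gamma$ be a random vector in $\mathbb R^d$, and let $\mu_\gamma(z)=\gamma^{-1}\log Ee^{z^\top X_\gamma}$. For a closed convex set $\mathscr E$, we want to estimate $p=P(X_\gamma/\gamma\in\mathscr E)$. We assume that a *dominating point* $a\in\mathscr E$ and its tilt $s$ are known. This means that

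$$\nabla\mu_\gamma(s)=a,\qquad s^\top(y-a)\ge0\quad\text{for all }y\in\mathscr E.$$

Define $d\tilde P/dP=\exp\{s^\top X_\gamma-\gamma\mu_\gamma(s)\}$. Then

$$p=e^{-\gamma(s^\top a-\mu_\gamma(s))}\,q,\qquad q=\tilde E\left[e^{-s^\top(X_\gamma-\gamma a)};\ X_\gamma/\gamma\in\mathscr E\right].\tag{1}$$

The first factor is known, so the task is to estimate $q$. Tilted IS does so by sampling from $\tilde P$.

Throughout, $|z|$ is the Hermitian norm on $\mathbb C^d$, the product $z^\top z'$ is bilinear, and $i=\sqrt{-1}$. We write $Z$ for a standard Gaussian vector in $\mathbb R^d$ and $\varphi$ for its density. The symbol $1\pm\eta$ denotes a number in $[1-\eta,1+\eta]$.

### 2.2 Assumptions and Cost

We treat two cases. In the *continuous case*, $\mathscr E$ is any closed convex set with nonempty interior, and we put $\langle v\rangle=|v|$. In the *lattice case*, $X_\gamma\in\mathbb Z^d$, the set $\gamma\mathscr E$ is a box with integer or infinite endpoints, and $\langle v\rangle$ is the distance from $v$ to $2\pi\mathbb Z^d$. Let $M(z)=\tilde Ee^{z^\top(X_\gamma-\gamma a)}$.

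**Assumption 1** The following hold for a constant $b\ge1$.

(a) $M$ is finite for real $|z|<1/b$. On the complex ball $|z|<1/b$ we have $M=e^{\gamma m}$, where $m$ is holomorphic, $m(0)=0$ and $|m|\le b$.

(b) $|M(iv)|\le(1+\langle v\rangle^2)^{-\gamma/b}$ for all $v\in\mathbb R^d$.

Conditions of this type are standard in sharp large deviations theory (Chaganty and Sethuraman 1993). Examples 1 and 2 verify them with $b$ independent of $d$ and $\gamma$.

Our algorithm receives $b,\gamma,a,s$ and $\Sigma=\nabla^2\mu_\gamma(s)$. It can evaluate $\mu_\gamma$ at real points near $s$ and test membership in $\mathscr E$. In the continuous case it also receives a ball of radius $\varrho$ inside $\mathscr E\cap\{|y-a|\le1\}$. In the lattice case we set $\varrho=1/(2\gamma)$. Its cost is the number of evaluations, membership tests, scalar random draws and elementary operations on real numbers. The hardness result concerns ordinary randomized polynomial time.

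### 2.3 Quoted Results

**Fact 1** (Lovász and Vempala 2006) Let a convex body $K\subset\mathbb R^d$ be given by a membership test, an inner ball of radius $r_1$ and an outer ball of radius $r_2$. Let $V$ be a convex $L$-Lipschitz function on $K$ that can be evaluated. One can estimate $\int_Ke^{-V}$ to relative error $\eta$ with probability $1-\varepsilon$, and sample within total variation $\eta$ of the density proportional to $e^{-V}$ on $K$. The cost is polynomial in $d$, $1/\eta$, $\log(1/\varepsilon)$, $\log(r_2/r_1)$ and $\log(2+Lr_2)$.

**Fact 2** (Brascamp and Lieb 1976) Under a density proportional to $e^{-V}$ on a convex body, with $\nabla^2V\succeq\sigma I_d$ and $\sigma>0$, every $L$-Lipschitz function has variance at most $L^2/\sigma$.

**Fact 3** (Papadimitriou and Yannakakis 1991; Arora et al. 1998) For a graph, let $u^*$ be the smallest fraction of edges left uncut by a partition of the vertices into two sets. There are constants $0\le u_1<u_2\le1$ for which it is NP-hard to distinguish $u^*\le u_1$ from $u^*\ge u_2$.

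## 3 THE THRESHOLD BETWEEN DIMENSION AND RARITY

### 3.1 When Rarity Dominates Dimension

We begin with three lemmas about Gaussian integrals. The first limits the cancellation in an oscillatory integral.

**Lemma 1** There is an absolute constant $\kappa_0>0$ with the following property. Suppose that $\kappa\le\kappa_0$ and $d\le\kappa R^2$. Let $G$ be holomorphic on $\{z\in\mathbb C^d:|z|<4R\}$ with $|G|\le\kappa R^2$. Then

$$\left|E\left[e^{G(Z)};|Z|\le R\right]\right|\ge\tfrac12e^{-4\kappa R^2}.$$

*Proof.* For a power series $g=\sum_kg_k$ with $g_k$ homogeneous of degree $k$, define the complete norm $\|g\|=\sum_k\sup_{|z|\le2R}|g_k(z)|$. Cauchy's inequality gives $\|G_k\|\le2^{-k}\kappa R^2$. Hence both $\|G\|$ and $\sum_kk\|G_k\|$ are at most $2\kappa R^2$.

Fix $k\ge1$, $|z|\le2R$ and a unit vector $v\in\mathbb C^d$. By homogeneity, $|g_k(z+\zeta v)|\le e\|g_k\|$ when $|\zeta|\le2R/k$. Therefore

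$$|\nabla g_k(z)|\le\frac{ek}{2R}\|g_k\|,\qquad|\partial_v^2g_k(z)|\le\frac{2k^2}{R^2}\|g_k\|.$$

If $v$ is real and orthogonal to $\operatorname{Re}z$ and $\operatorname{Im}z$, then $|z+\zeta v|^2=|z|^2+|\zeta|^2$. We can then use the larger radius $2R/\sqrt k$, on which $|g_k|\le\sqrt e\|g_k\|$, to get $|\partial_v^2g_k(z)|\le k\|g_k\|/R^2$. Some real orthonormal basis has all but at most two of its vectors of this kind. Thus

$$\|\Delta g_k\|\le k(4k+d)R^{-2}\|g_k\|.$$

Let $\ell=\lfloor R^2/20\rfloor$. For $t\in[0,1]$ define

$$L_tg=\sum_{k=1}^{\ell}\frac1k\left(\Delta g_k+t\nabla G^\top\nabla g_k\right).$$

The preceding bounds give $\|L_tg\|\le(\frac15+\kappa+4\kappa)\|g\|\le\frac12\|g\|$. So $g=\sum_{j\ge0}L_t^jG$ solves $g-L_tg=G$, and $\|g\|\le4\kappa R^2$.

Put $\psi=\sum_{k=1}^{\ell}\nabla g_k/k$. Euler's identity gives $z^\top\psi=\sum_{k=1}^{\ell}g_k$. On the real ball $|z|\le R$ it follows that

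$$Ge^{tG}\varphi=\Big(g_0+\sum_{k>\ell}g_k\Big)e^{tG}\varphi-\operatorname{div}\left(\psi e^{tG}\varphi\right).$$

On this ball, $|\sum_{k>\ell}g_k|\le4\kappa R^22^{-R^2/20}$, $|\psi|\le6\kappa R$ and $|e^{tG}|\le e^{\kappa R^2}$. For small $\kappa_0$, Stirling's formula bounds the surface integral:

$$\int_{|z|=R}\varphi=\frac{R^{d-1}e^{-R^2/2}}{2^{d/2-1}\Gamma(d/2)}\le e^{-R^2/4}.\tag{2}$$

Let $H(t)=E[e^{tG(Z)};|Z|\le R]$. Integrating the identity and applying the divergence theorem gives

$$|H'(t)|\le4\kappa R^2|H(t)|+e^{-R^2/40}.$$

Gronwall's inequality, run backward from $t=1$, yields $|H(0)|\le e^{4\kappa R^2}(|H(1)|+e^{-R^2/40})$. For small $\kappa_0$ we have $H(0)\ge1-\kappa\ge3/4$ and $e^{4\kappa R^2-R^2/40}\le1/4$, because $R^2\ge1/\kappa$. The claim follows. □

From now on $\kappa\le\min(\kappa_0,1/12)$ and $d\le\kappa R^2$. Call a function $A$ *admissible* if it is holomorphic on $|z|<100R$, is real at real points, and satisfies $A(0)=0$ and $|A|\le\kappa R^2$. Define

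$$J(x,\lambda)=E\left[e^{A(x+\lambda Z)};|Z|\le R\right].$$

**Lemma 2** Let $A$ be admissible. For real $|x|<R$, the number $J(x,i)$ is positive, and $h(x)=\log J(x,i)$ satisfies

$$|h|\le3\kappa R^2,\qquad|\nabla h|\le R,\qquad\|\nabla^2h\|_{\rm op}\le\tfrac12.$$

Using values of $A$ at real points, one can compute $h(x)$ within $\eta$ with probability $1-\varepsilon$, at cost polynomial in $R$, $1/\eta$ and $\log(1/\varepsilon)$.

*Proof.* Lemma 1, applied to $G(z)=A(x+\lambda z)$, shows that $J$ has no zeros on the convex domain $D=\{|x|<4R,\ |\lambda|<20\}\subset\mathbb C^{d+1}$. Hence $J=e^B$ with $B$ holomorphic and $B(0,0)=\log P(|Z|\le R)$. We have $\operatorname{Re}B\le\kappa R^2$ and $3|B(0,0)|\le1\le\kappa R^2$. The Borel–Carathéodory inequality on complex lines through the origin gives $|B|\le3\kappa R^2$ on $\frac12D$.

If $x$ is real and $\lambda$ is real or purely imaginary, then $J$ is real, by the symmetry of $Z$. These points form a connected set containing the origin, so $B$ is real there. Thus $h=B(\cdot,i)$, and Cauchy's inequality gives the derivative bounds.

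For real $\lambda\in[0,1]$, the integrand $e^{A(x+\lambda z)}\varphi(z)$ is log-concave on $|z|\le R$. Indeed, Cauchy's inequality gives $|\nabla A|\le R$ and $\|\nabla^2A\|_{\rm op}\le1$ on the real ball of radius $2R$. So Fact 1 computes $B(x,\lambda)$ for these $\lambda$.

Let $\Pi$ be the polynomial that interpolates $B(x,\cdot)$ at $\lambda_j=j/k$ for $0\le j\le k$. Hermite's remainder formula gives

$$|B(x,i)-\Pi(i)|=\left|\frac1{2\pi}\oint_{|\zeta|=9}\frac{B(x,\zeta)}{\zeta-i}\prod_{j=0}^k\frac{i-\lambda_j}{\zeta-\lambda_j}\,d\zeta\right|\le R^24^{-k}.$$

The absolute values of the Lagrange weights at $i$ sum to at most

$$\sum_{j=0}^k\frac{(\sqrt2k)^k}{j!(k-j)!}\le(2\sqrt2e)^k\le8^k.$$

Take $k=\lceil\log_4(2R^2/\eta)\rceil$ and compute each $B(x,\lambda_j)$ within $\eta8^{-k}/2$. This tolerance is inverse polynomial in $R$ and $1/\eta$. □

Fact 1 cannot be applied directly to $e^h$, since $h$ is available only approximately. We get around this with the proximal sampler (Lee et al. 2021; Chen et al. 2022).

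**Lemma 3** Let $h$ be as in Lemma 2, and let $\theta\in\mathbb R^d$. Let $K\subset\{|x|\le R/2\}$ be a convex body given by a membership test and an inner ball of radius $r_1$. Then $\int_Ke^{h(x)-\theta^\top x}\varphi(x)\,dx$ can be estimated to relative error $\eta$ with probability $1-\varepsilon$. The cost is polynomial in $R$, $1/\eta$, $\log(1/\varepsilon)$, $\log(2+|\theta|)$ and $\log(R/r_1)$.

*Proof.* Let $\pi_t$ have density proportional to $e^{th-\theta^\top x}\varphi$ on $K$. Fact 1 computes the normalizing constant of $\pi_0$. It remains to approximate

$$\log\pi_0(e^h)=\int_0^1\pi_t(h)\,dt.$$

The integrand is nondecreasing and bounded in absolute value by $R^2$. A Riemann sum with $O(R^2/\eta)$ terms therefore suffices, and we need only estimate each $\pi_t(h)$ within a small multiple of $\eta$.

Consider the chain that moves from $x$ to $y=x+Z/R$, and then to a draw $x'$ from

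$$\pi_{t,y}(dx')\propto e^{-R^2|x'-y|^2/2}\pi_t(dx').$$

This is a two-block Gibbs sampler, so it preserves $\pi_t$. We have $\nabla_y\pi_{t,y}(g)=R^2\operatorname{Cov}_{\pi_{t,y}}(g,x')$. By Fact 2 and Cauchy–Schwarz, one step multiplies Lipschitz constants by at most $R^2/(R^2+\frac12)$. After $O(R^2\log(R/\eta))$ steps from any point of $K$, the expectation of $h$ is therefore close enough to $\pi_t(h)$.

To implement a step, draw $N$ independent points from $\pi_{0,y}$ and select one with probability proportional to $e^{th}$. Let $\omega=d\pi_{t,y}/d\pi_{0,y}$. By Fact 2, the function $\Lambda(\tau)=\log\pi_{0,y}(e^{\tau h})$ satisfies $\Lambda''\le1$ on $[0,2]$. Hence $\pi_{0,y}(\omega^2)=e^{\Lambda(2t)-2\Lambda(t)}\le e$. By Jensen's inequality, the selected point has density at least

$$\frac{N\omega}{\omega+N-1}\ge\omega-\frac{\omega^2}N$$

with respect to $\pi_{0,y}$. Its law is thus within total variation $e/N$ of $\pi_{t,y}$.

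Generate the $N$ points by Fact 1, each within total variation $N^{-2}$. Evaluate $h$ by Lemma 2, each time within $1/N$ and with failure probability $N^{-2}$. Skip the step if $|Z|^2>dN$, which keeps $|y|$ polynomially bounded. Together these changes add $O(1/N)$ to the error in total variation, so a polynomial $N$ makes the error over the whole run negligible.

Finally, average the estimates of $h$ at the endpoints of polynomially many independent runs, clipping each to $[-R^2,R^2]$. Hoeffding's inequality and a union bound over $t$ complete the proof. □

We now return to the rare event. Cauchy's inequality for $m$, and Assumption 1(b) as $v\to0$, give

$$(2/b)I_d\preceq\Sigma\preceq2b^3I_d.$$

Let $T=(\gamma\Sigma)^{-1/2}$ and $W=T(X_\gamma-\gamma a)$. Write the moment generating function of $W$ under $\tilde P$ as

$$M_W(z)=M(Tz)=e^{z^\top z/2+A(z)},\qquad A(z)=\gamma m(Tz)-z^\top z/2.$$

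The Taylor series of $A$ starts at degree three, so $|A(z)|\le2b^4\gamma|Tz|^3$ when $|Tz|\le1/(2b)$. We impose

$$d\le\kappa R^2,\qquad\gamma\ge C_1R^2,\tag{3}$$

where $C_1=C_1(b,\kappa)\ge1$ is large enough that

$$|Tz|\le\frac1{4b},\qquad|A(z)|\le\tfrac12\min(\kappa R^2,|z|^2)\qquad\text{for }|z|\le100R.\tag{4}$$

In particular $A$ is admissible. Let $h$ be the function that Lemma 2 associates with it.

Set $\alpha=1/(20b^4)$ and $r=R\sqrt{\alpha/32}$. Below, $o(r^2)$ denotes a quantity whose ratio to $r^2$ tends to zero as $\kappa\to0$, uniformly in everything except $b$. By (3), constants, $r$, $d$ and $\kappa R^2$ are all $o(r^2)$. We take $\kappa$ sufficiently small in terms of $b$.

In the continuous case, let $f$ be the continuous density of $W$ under $\tilde P$, which exists by Assumption 1(b), and let $\Omega=\mathbb R^d$. In the lattice case, let $f(x)=\tilde P(W=x)/\det T$ for $x\in T(\mathbb Z^d-\gamma a)$, and let $\Omega=T^{-1}[-\pi,\pi]^d$. By (4), $\Omega$ contains the ball of radius $R$.

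**Lemma 4** Under Assumption 1 and (3),

$$f(x)=(1\pm e^{-r^2})\varphi(x)e^{h(x)}\quad\text{if }|x|\le r,\qquad f(x)\le e^{o(r^2)-r|x|/16}\quad\text{if }|x|>r.$$

*Proof.* We first show that, for real $|u|\le R$ and $v\in\Omega$,

$$|M_W(u+iv)|\le e^{4|u|^2}(1+|v|^2/\gamma)^{-2\alpha\gamma}.\tag{5}$$

Consider $\zeta\mapsto M_W(\zeta u+iv)$ on the half-disc $|\zeta|\le2$, $\operatorname{Re}\zeta\ge0$. Its modulus is at most $M_W((\operatorname{Re}\zeta)u)\le e^{4|u|^2}$, by (4). On the diameter $\zeta=it$, the triangle inequality gives $|Tv|\le\langle T(v+tu)\rangle+2|Tu|$. Hence

$$(1+|Tv|^2)^{1/2}\le1+|Tv|^2/2\le\left(1+\langle T(v+tu)\rangle^2\right)e^{4|Tu|^2}.$$

Now use Assumption 1(b), the bounds on $\Sigma$, and the inequality $1+cy\ge(1+y)^c$ for $0\le c\le1$. They bound the modulus on the diameter by $e^{2|u|^2}(1+|v|^2/\gamma)^{-\gamma/(4b^4)}$. The harmonic measure of the diameter at $\zeta=1$ is $1-\frac4\pi\arctan\frac12>\frac25$. The two-constants theorem gives (5).

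Since $\alpha\gamma\ge2d$, we also have

$$(2\pi)^{-d/2}\int_{\mathbb R^d}(1+|v|^2/\gamma)^{-\alpha\gamma}dv=\Big(\frac\gamma2\Big)^{d/2}\frac{\Gamma(\alpha\gamma-d/2)}{\Gamma(\alpha\gamma)}\le\alpha^{-d/2}.\tag{6}$$

In both cases, Fourier inversion applied to $e^{u^\top x}f(x)$ gives

$$f(x)=(2\pi)^{-d}\int_\Omega M_W(u+iv)e^{-(u+iv)^\top x}dv.\tag{7}$$

If $|x|\le r$, take $u=x$. The part of (7) with $|v|\le R$ equals $\varphi(x)J(x,i)=\varphi(x)e^{h(x)}$. For $|v|>R$ we have $(1+|v|^2/\gamma)^{-\alpha\gamma}\le e^{-\alpha R^2/2}=e^{-16r^2}$. By (5) and (6), the rest of (7) has modulus at most $\varphi(x)\alpha^{-d/2}e^{-12r^2}$. Since $h=o(r^2)$, the first claim follows.

If $|x|>r$, take $u=rx/(8|x|)$. Then (5)–(7) give $f(x)\le\exp\{o(r^2)+r^2/16-r|x|/8\}$, which implies the second claim. □

By (1), $q=\tilde Ew(W)$, where

$$w(x)=e^{-s^\top T^{-1}x}\,\mathbb I(\gamma a+T^{-1}x\in\gamma\mathscr E).$$

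Convexity and the dominating point condition make $w$ nonincreasing along rays from the origin. In the continuous case, put $\bar A=A$, $\bar w=w$ and $\bar c=1$.

In the lattice case we convert the sum into an integral. Reflect coordinates so that $s\ge0$. Define $\bar w$ as $w$, but with each side $[l,l']$ of $\gamma\mathscr E$ enlarged to $[l,l'+1)$. It is again nonincreasing along rays. Let $U$ have density $e^{-s^\top u}/\bar c$ on $[0,1)^d$, where $\bar c$ is the normalizing constant, and put

$$\bar A(z)=A(z)-\sum_{j=1}^d\log Ee^{-(Tz)_jU_j}.$$

By (4), the $j$-th logarithm has modulus at most $2|(Tz)_j|$. Their sum is therefore at most $\sqrt d/2\le\kappa R^2/2$ in modulus, and $\bar A$ is admissible.

In both cases, let $\bar h$ be the function that Lemma 2 associates with $\bar A$.

**Lemma 5** Under Assumption 1 and (3),

$$\bar c\,q=\left(1\pm e^{-r^2/100}\right)\int_{|y|\le r/2}\bar w(y)\varphi(y)e^{\bar h(y)}dy.$$

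In the continuous case, the same formula holds for $\tilde Ew(W)$ with any bounded measurable $w\ge0$ that is nonincreasing along rays.

*Proof.* We first construct $g\ge0$ such that

$$\bar cq=(1\pm2e^{-r^2})\int\bar wg,\qquad g=\varphi e^{\bar h}\ \text{ on }|y|\le r/2,\qquad g(y)\le e^{o(r^2)-r|y|/16}\ \text{ elsewhere}.\tag{8}$$

In the continuous case, take $g=\varphi e^h$ on $|y|\le r$ and $g=f$ outside. Lemma 4 gives (8).

In the lattice case, define for real $|u|,|y|\le r+1$

$$F(u,y)=(2\pi)^{-d}\int_{|v|\le R}\exp\left\{z^\top z/2+\bar A(z)-z^\top y\right\}dv,\qquad z=u+iv.$$

Then $F(y,y)=\varphi(y)e^{\bar h(y)}$. The definition of $\bar A$ gives $EF(x,x+TU)=\varphi(x)e^{h(x)}$ for $|x|\le r$, where we note that $|TU|\le1$ by (4).

The integrand is holomorphic in $z$, so $\nabla_u=-i\nabla_v$ on it. The divergence theorem and (2) give $|\nabla_uF|\le e^{2r^2-R^2/4}\le e^{-10r^2}$. Since $\varphi(x)e^{h(x)}\ge e^{-r^2}$, Lemma 4 implies that

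$$f(x)=(1\pm2e^{-r^2})\,E\left[(\varphi e^{\bar h})(x+TU)\right]$$

at lattice points with $|x|\le r$. On the cell $x+T[0,1)^d$, set $g=\varphi e^{\bar h}$ if $|x|\le r$, and $g=f(x)$ otherwise. The integral of $\bar wg$ over this cell equals $\bar c\,(\det T)\,w(x)\,Eg(x+TU)$. Summing over cells and using Lemma 4 proves (8).

It remains to discard the region $|y|>r/2$. Let $S=\int_{|\omega|=1}\bar w(r\omega/2)\,d\omega$. Monotonicity along rays and $r\ge32\sqrt d$ give

$$\int_{|y|\le r/2}\bar wg\ge Se^{-o(r^2)}\int_0^{\sqrt d}t^{d-1}dt=Se^{-o(r^2)}d^{d/2-1}$$

and

$$\int_{|y|>r/2}\bar wg\le Se^{o(r^2)-r^2/64}\int_0^\infty t^{d-1}e^{-rt/32}dt\le Se^{o(r^2)-r^2/64}d^{d/2-1}.$$

The lemma follows. In the continuous case we used only the stated properties of $w$. □

**Theorem 1** For each $b\ge1$ there is a constant $C(b)$ with the following property. Suppose that Assumption 1 holds, in the continuous or the lattice case. Let $\delta,\varepsilon\in(0,1/2)$, and suppose that

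$$\gamma\ge C(b)\left(d+\log(1/\delta)\right).$$

Then a randomized algorithm with the inputs of Section 2.2 returns $\hat p$ such that $P(|\hat p-p|>\delta p)\le\varepsilon$. Its cost is polynomial in

$$d,\qquad1/\delta,\qquad\log(1/\varepsilon),\qquad\log\left(\gamma(1+|s|)/\varrho\right).$$

The degree of the polynomial is absolute, and its coefficients depend only on $b$.

*Proof.* Take $R^2=(d+\log(1/\delta))/\kappa$ and $C(b)=C_1/\kappa$. Then (3) holds, and $e^{-r^2/100}\le\delta/10$ for small $\kappa$.

The integral in Lemma 5 has the form treated in Lemma 3. Here $\theta=T^{-1}s$, and $K$ is the closure of $\{|y|\le r/2:\bar w(y)>0\}$. Map the given ball in $\mathscr E$ to these coordinates and shrink it toward the origin. This produces an inner ball of $K$ whose radius is at least $\varrho R$ times a positive constant depending on $b$. In the lattice case, start instead from the ball inscribed in the cell that contains the dominating point.

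Values of $\bar A$ at real points are available because $m(z)=\mu_\gamma(s+z)-\mu_\gamma(s)-z^\top a$. Apply Lemma 3 with $\eta=\delta/2$, divide by $\bar c$, and multiply by the known factor in (1). □

The same estimates show that the inefficiency of tilting found by Bai, Dieker, and Lam (2023) persists throughout this regime, without any Gaussian assumption.

**Corollary 1** Suppose that Assumption 1 holds in the continuous case, that $\mathscr E=\{y\ge a\}$, and that $\gamma\ge C(b)d$. Then the second moment of the tilted IS estimator, divided by $p^2$, equals $e^{O(d)}\prod_{j=1}^d(1+\sqrt\gamma s_j)$. The implied constant depends only on $b$.

*Proof.* The ratio is $\tilde Ew(W)^2/(\tilde Ew(W))^2$. Apply Lemma 5 to $w$ and $w^2$ with $R^2=d/\kappa$, so that $\varphi e^h=e^{O(d)}$ on $|y|\le r/2$. After the substitution $x=\Sigma^{1/2}y$, the region of integration contains $[0,c']^d$ and lies in $\{x\ge0:\sum_jx_j\le C'd\}$, where $c',C'>0$ depend only on $b$. On this region $w=e^{-\sqrt\gamma s^\top x}$.

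For a lower bound, integrate over the cube. For an upper bound, insert the factor $e^{C'd-\sum_jx_j}$ and integrate over the orthant. Both expectations equal $e^{O(d)}\prod_j(1+\sqrt\gamma s_j)^{-1}$. □

**Example 1** (Independent and Markov-modulated sums) Let $\gamma=n$ and $X_\gamma=\xi_1+\dots+\xi_n$. Let $Y_1,\dots,Y_n$ be a Markov chain whose transition densities, with respect to some probability measure, lie in $[1/\beta,\beta]$. Given the chain, suppose that the $\xi_j$ are independent, with laws depending on $(j,Y_j)$. Assume that, for some vectors $c_j$, all unit vectors $u$ and all $v$,

$$\tilde E\left[e^{|u^\top(\xi_j-c_j)|/\beta}\mid Y_j\right]\le2,\qquad\left|\tilde E\left[e^{iv^\top\xi_j}\mid Y_j\right]\right|\le(1+\langle v\rangle^2)^{-1/\beta}.$$

These conditions involve only one-dimensional projections. They imply Assumption 1 with $b$ depending only on $\beta$. Part (b) follows by conditioning on the chain.

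For part (a), note that under $\tilde P$ the chain is still Markov. Its kernels satisfy $\tilde P_j(y,\cdot)\ge\vartheta\nu_j$ for probability measures $\nu_j$ and $\vartheta=\beta^{-2}$. For any $\tau>0$, the function $\phi_j(y)=\tilde E[e^{z^\top(\xi_j-c_j)}\mid Y_j=y]$ is within $\tau$ of $1$ once $|z|$ is small in terms of $\beta$ and $\tau$. If $|g|\le1/4$, then $\phi_j(1+g)=1+g'$ with $|g'|\le1/4+2\tau$. For small $\tau$,

$$\tilde P_j(1+g')=\left(1+\vartheta\nu_j(g')\right)(1+g''),\qquad|g''|\le\frac{(1-\vartheta)(1/4+2\tau)}{1-\vartheta(1/4+2\tau)}\le\frac14.$$

Backward induction writes $\tilde Ee^{z^\top\sum_j(\xi_j-c_j)}$ as a product of $n$ holomorphic factors, each within $1/2$ of $1$. Taking logarithms and subtracting the linear Taylor term gives $|m|\le2$.

**Example 2** (Loss networks) Let $X_\gamma=\sum_lN_lv_l$ be a finite sum with independent Poisson variables $N_l$ and vectors $v_l\in\mathbb Z^d$, $|v_l|\le\beta$. Let $\gamma\nu_l$ be the mean of $N_l$ under $\tilde P$. Suppose that $\sum_l\nu_lv_lv_l^\top\preceq\beta I_d$, and that each coordinate vector occurs among the $v_l$ with $\nu_l\ge1/\beta$.

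Then $m(z)=\sum_l\nu_l(e^{z^\top v_l}-1-z^\top v_l)$. Hence $|m(z)|\le\beta|z|^2$ for $|z|\le1/\beta$, and $\operatorname{Re}m(iv)\le-2\langle v\rangle^2/(\pi^2\beta)$. The lattice case of Theorem 1 therefore applies to the probability that $X_\gamma$ respects $d$ integer link capacities. Up to an explicit factor, this is the normalizing constant of a loss network.

### 3.2 When Dimension Dominates Rarity

The requirement that $\gamma$ be at least of order $d$ cannot be removed. In the next theorem, a model is called *explicit* if its moment generating function is given by a formula of polynomial size, and each of its tilts can be sampled with polynomially many elementary operations and scalar draws.

**Theorem 2** There are absolute constants $b_0$ and $c>0$ with the following property. Let $n(d)$ be a polynomial-time computable integer function with $1\le n(d)\le cd$ for large $d$. Consider explicit models in which:

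- $\gamma=n(d)$, and $X_\gamma$ is a sum of $n(d)$ i.i.d. vectors $\xi$;
- $\mathscr E=[0,\infty)^d$, with $a=0$ and $s=\mathbf 1$, the all-ones vector;
- Assumption 1 holds in the continuous case with $b=b_0$.

Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm approximates $p$ within a factor $e^{\sqrt d}$, with probability $3/4$, on all such models.

If $n(d)\le d^{1-\eta}$ for a fixed $\eta>0$, the conclusion holds even among models with $\tilde Ee^{z^\top\xi}\le e^{b_0|z|^2}$ for all real $z$.

*Proof.* We specify a centered law for $\xi$ under $\tilde P$, and define $P(d\xi)\propto e^{-\mathbf 1^\top\xi}\tilde P(d\xi)$. Then $a=0$ is the dominating point and $s=\mathbf 1$. By (1), it suffices to prove hardness for $q$.

Our laws will be mixtures of Gaussians with diagonal covariance. For $Y\sim N(\mu,v)$, write

$$E[e^{-Y};Y\ge0]=(2\pi v)^{-1/2}\Psi(\mu,v),\qquad\Psi(\mu,v)=\int_0^\infty e^{-y}e^{-(y-\mu)^2/(2v)}dy.$$

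Jensen's inequality and expansion of the square give

$$e^{-(\mu^2+2|\mu|+2)/(2v)}\le\Psi(\mu,v)\le1,\qquad\Psi(\mu,v)\le2e^{-\mu^2/(2v)}\quad\text{if }\mu\le v/2.\tag{9}$$

Take a graph from Fact 3 with $k$ edges, where $k$ is large. After isolated vertices are deleted, it has at most $2k$ vertices. Let $\sigma$ assign independent uniform signs to the vertices, and let $u(\sigma)$ be the fraction of edges whose endpoints have equal signs. Set $d=k^4$ and $n=n(d)$.

*Case 1: $n\ge k^{5/2}$.* Reserve one coordinate vector $e_0$, and one coordinate vector $e_{xy}$ for each edge $xy$. With one more independent sign $\sigma_0$, define

$$D_\sigma=4n\sigma_0e_0+\frac n{4\sqrt k}\sum_{xy}(\sigma_x+\sigma_y)e_{xy}.$$

The edge coordinates of $D_\sigma$ have absolute value at most $n/(2\sqrt k)$, and their squares sum to $n^2u(\sigma)/4$. Let $\rho=e^{-3n}$. Under $\tilde P$, an increment has one of three types:

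| Type | Probability | Law |
|---|---|---|
| quiet | $(1-\rho)/2$ | $N(-4e_0,I_d)$ |
| noisy | $(1-\rho)/2$ | $N(4e_0,4I_d)$ |
| jump | $\rho$ | $N(D_\sigma,I_d)$, with fresh signs |

This law is centered. Since $|D_\sigma|\le5n$, its moment generating function is within $1/2$ of $1$ for complex $|z|\le1/100$. Its characteristic function has modulus at most $e^{-|v|^2/2}$. So Assumption 1 holds with an absolute constant. The model is explicit, because $Ee^{z^\top D_\sigma}$ is a product of hyperbolic cosines and the signs remain independent under every tilt.

Let $Q=(2\pi n)^{d/2}q$. Suppose first that $u^*\le u_1$. Consider the event that the first increment is a jump with $\sigma_0=1$ and a fixed optimal $\sigma$, and that all other increments are quiet. Its probability is at least $\rho2^{-n-2k-1}$. Given this event, the sum has covariance $nI_d$ and mean $4$ in direction $e_0$. The lower bound in (9) gives

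$$Q\ge\rho2^{-n}\exp\{-nu_1/8-O(k+d/n)\}.\tag{10}$$

Suppose next that $u^*\ge u_2$. Condition on all types and signs, and let $j$ be the number of noisy increments. Every coordinate of the sum has variance $v=n+3j$. The conditional contribution to $Q$ is $(n/v)^{d/2}$ times a product of $d$ values of $\Psi$. Since $1+3x\ge4^x$ on $[0,1]$, we have $(n/v)^{d/2}\le2^{-jd/n}$. We bound the product according to the number of jumps.

- With no jump, the mean in direction $e_0$ is $\mu=8j-4n$, and $\mu^2/(2v)\ge8n-56j$. The product is at most $2e^{-8n+56j}$. This follows from (9) if $j\le n/2$, and from $\Psi\le1$ otherwise.
- With one jump, the edge coordinates bound the product by $2^ke^{-n^2u_2/(8v)}\le2^ke^{-nu_2/8+j}$.
- Two or more jumps occur with probability at most $n^2\rho^2$, and the contribution is then at most $1$.

Put $\omega=e^{56}2^{-d/n}$. Summing over $j$ by the binomial theorem gives

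$$Q\le n^2\rho^2+2^{1-n}(1+\omega)^n\left(e^{-8n}+n\rho2^ke^{-nu_2/8}\right),$$

and hence

$$Q\le\rho2^{-n}\exp\{-nu_2/8+n\omega+O(k+\log n)\}.\tag{11}$$

Choose $c$ so small that $n\le cd$ forces $\omega\le(u_2-u_1)/16$. In the present case $k+d/n+\log n=o(n)$. The bounds (10) and (11) therefore differ by a factor $e^{\Omega(n)}$, which exceeds $e^{2\sqrt d}$.

*Case 2: $n<k^{5/2}$.* Give each edge $xy$ two blocks of $L=\lfloor d/(2k)\rfloor$ coordinates. Let $v_0\ge1$ be an absolute constant, chosen below. Each increment draws fresh signs $\sigma$ and is then centered Gaussian with independent coordinates. The variances are $v_0(3+\sigma_x-\sigma_y)$ on the first block of $xy$, $v_0(3-\sigma_x+\sigma_y)$ on the second, and $v_0$ on any unused coordinates.

All variances lie in $[v_0,5v_0]$. Thus $|\tilde Ee^{z^\top\xi}-1|\le e^{5v_0|z|^2/2}-1$ for complex $z$, and $|\tilde Ee^{iv^\top\xi}|\le e^{-|v|^2/2}$. These bounds give Assumption 1 and the sub-Gaussian condition in the theorem. The variances are affine in $\sigma$, so the model is explicit for the same reason as before.

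Let $\bar\sigma$ be the average of the $n$ sign vectors, and define

$$\Phi(\bar\sigma)=\prod_{xy}\left(9-(\bar\sigma_x-\bar\sigma_y)^2\right)^{-L/2},\qquad Q=(2\pi nv_0)^{d/2}q.$$

By (9) with $\mu=0$,

$$e^{-d/v_0}\tilde E\Phi(\bar\sigma)\le Q\le\tilde E\Phi(\bar\sigma).$$

The function $\log\Phi$ is convex on the cube of possible averages, so its maximum is attained at a sign vector. The maximum of $\Phi$ is therefore

$$\Phi^*=9^{-kL/2}(9/5)^{kL(1-u^*)/2}.$$

All increments choose a given optimal sign vector with probability at least $2^{-2kn}$. Hence

$$e^{-d/v_0}2^{-2kn}\Phi^*\le Q\le\Phi^*.$$

Here $kL\ge d/4$ and $kn=o(d)$. If $v_0$ is large enough, the two cases of Fact 3 give values of $Q$ separated by a factor $e^{\Omega(d)}$.

In either case, an $e^{\sqrt d}$-approximation of $p$ decides the problem in Fact 3. A randomized polynomial-time algorithm would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.

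Finally, if $n(d)\le d^{1-\eta}$, take $d=k^{\lceil2/\eta\rceil}$ instead. Then $kn=o(d)$, so the construction of Case 2 always applies. □

The reductions show why the ratio $d/\gamma$ matters. Changing the variance of one increment changes the variance of the sum by a fraction of order $1/\gamma$. Across $d$ active constraints, this changes $\log q$ by an amount of order $d/\gamma$. When that amount is large, conditioning on the event moves the increments far from their law at the dominating point. Regularity near that point then no longer controls the probability.

## 4 CONCLUSION AND DISCUSSION

Fix $b\ge b_0$, and consider continuous models that satisfy Assumption 1, with a convex event and a known dominating point. Estimation to a fixed relative error has polynomial cost when $\gamma/d$ is a large constant or more, and is NP-hard when $\gamma/d$ is a small constant or less. In the first regime, the $\gamma^{d/2}$ cost of exponential tilting can be avoided by another estimator. In the second, no polynomial-time estimator handles the whole class unless $\mathrm{NP}=\mathrm{RP}$.

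The results have limits. The constants in the two theorems are far apart, and we have not optimized the degree of the polynomial. The estimator has a confidence guarantee but is not unbiased. The hardness is a worst-case statement, proved only in the continuous case, and special models such as the Gaussian one remain tractable for every $\gamma$.

Three questions remain open. The first is whether an unbiased estimator with bounded relative error and low-degree polynomial cost exists throughout the tractable regime. The second is whether sub-Gaussian increments allow polynomial cost at every fixed ratio $d/\gamma$, since our hardness result for them requires $\gamma\le d^{1-\eta}$. The third is whether events that depend on an entire sample path have a similar threshold.
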